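\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}

\title[An optimal heat trace inequality]{An optimal heat trace inequality for convex domains with log-concave weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that the Neumann heat trace of a bounded convex domain $\Omega\subset\R^n$, with any log-concave weight, is at most $\sum_{j=0}^n(4\pi t)^{-j/2}V_j(\Omega)$ at every time $t>0$, where the $V_j$ are the intrinsic volumes. None of the coefficients can be lowered. The proof rests on a sharp comparison between weighted heat semigroups and the Gaussian kernel which involves any number of points at once.
\end{abstract}

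\maketitle

\section{Introduction}

Let $\Omega\subset\R^n$ be a bounded open convex set and let $\omega$ be a positive log-concave function on $\Omega$. Lipschitz functions on $\Omega$ satisfy the classical Poincar\'e inequality
\begin{equation*}
\mu_1\inf_{a\in\R}\int_\Omega|u-a|^2\,\omega\le\int_\Omega|Du|^2\,\omega .
\end{equation*}
Its best constant $\mu_1$ is the first positive term of the sequence
\begin{equation}\label{eq_minmax}
\mu_k=\mu_k(\Omega,\omega)=\inf_{\dim E=k+1}\ \max_{u\in E\setminus\{0\}}\frac{\int_\Omega|Du|^2\,\omega}{\int_\Omega u^2\,\omega},\qquad k=0,1,2,\dots,
\end{equation}
where $E$ runs over linear spaces of Lipschitz functions. These numbers are the Neumann eigenvalues of the operator $-\omega^{-1}\operatorname{div}(\omega\,D\,\cdot)$. For $k\ge1$, $\mu_k$ is the best Poincar\'e constant that can be reached by imposing $k$ linear constraints on $u$.

For $\omega=1$, Payne and Weinberger \cite{PW} (see also \cite{Be}) found the optimal estimate
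\begin{equation}\label{eq_PW}
\mu_1\ge\frac{\pi^2}{d^2}
\end{equation}
in terms of the diameter $d$ of $\Omega$. Ferone, Nitsch and Trombetti \cite{FNT} showed that \eqref{eq_PW}, and its $L^p$ counterpart for every $p>1$, hold with unchanged constants for all log-concave weights. They first prove that such a weight cannot lower the first nontrivial eigenvalue of an interval, and then slice $\Omega$ into thin convex pieces. Related weighted estimates are given in \cite{ABF,CW}. The slicing is adapted to a single test function and produces one-dimensional problems, so it does not see the growth $\mu_k\approx k^{2/n}$ of the higher eigenvalues.

Here we keep $p=2$ and ask how low the whole spectrum can be, when $\Omega$ is given and the log-concave weight is arbitrary. We measure the spectrum by the heat trace
$$Z_{\Omega,\omega}(t)=\sum_{k=0}^\infty e^{-t\mu_k(\Omega,\omega)},\qquad t>0.$$
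The heat trace of the Dirichlet Laplacian is at most $(4\pi t)^{-n/2}|\Omega|$, by the maximum principle (see \cite{Ka}). For the Neumann Laplacian the same quantity is a lower bound (see \cite{Kr}). An upper bound has to account for the boundary, and for the possibility that $\Omega$ collapses onto a set of any lower dimension.

The answer involves the intrinsic volumes $V_j(\Omega)$. They are defined by Steiner's formula (see \cite{S})
\begin{equation}\label{eq_steiner}
|\Omega+B_r|=\sum_{j=0}^n\kappa_{n-j}V_j(\Omega)\,r^{n-j},
\end{equation}
where $B_r$ is the ball of radius $r$ and $\kappa_j=\pi^{j/2}/\Gamma(1+j/2)$ is the volume of the unit ball of $\R^j$. Thus $V_n$ is the volume, $V_{n-1}$ is half the surface area, $V_1$ is a multiple of the mean width and $V_0=1$.

\begin{theorem}[Main Theorem]\label{teo_main}
Let $\Omega\subset\R^n$, $n\ge1$, be a bounded open convex set and let $\omega$ be a positive log-concave function on $\Omega$. Then for every $t>0$
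\begin{equation}\label{eq_main}
\sum_{k=0}^\infty e^{-t\mu_k(\Omega,\omega)}\le W_t(\Omega):=\sum_{j=0}^n\frac{V_j(\Omega)}{(4\pi t)^{j/2}}.
\end{equation}
All the coefficients are optimal, even for $\omega=1$. More precisely, if $t>0$ and $a_0,\dots,a_n\in\R$ are such that $Z_{\Omega,1}(t)\le\sum_ja_jV_j(\Omega)$ for every rectangular box $\Omega\subset\R^n$, then $a_j\ge(4\pi t)^{-j/2}$ for every $j$.
\end{theorem}

In the plane, for example, \eqref{eq_main} reads
$$\sum_{k=0}^\infty e^{-t\mu_k}\le\frac{|\Omega|}{4\pi t}+\frac{|\partial\Omega|}{4\sqrt{\pi t}}+1 .$$
The quantity $W_t(\Omega)$ is the Wills functional of $\Omega/\sqrt{4\pi t}$, introduced in \cite{Wi} in connection with lattice points. By Hadwiger's theorem \cite[Theorem 6.4.14]{S}, every continuous valuation on convex bodies which is invariant under rigid motions is a linear combination of the $V_j$. Hence $W_t$ is the smallest such valuation which dominates the Neumann heat trace.

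To our knowledge \eqref{eq_main} is new for $n\ge2$, also when $\omega=1$. The closest earlier result is due to Frank and Larson \cite[Theorem 1.2]{FL}. Refining Brown's asymptotic formula \cite{Br}, they proved that for a convex set of inradius $r$ and for every $\varepsilon>0$
$$\Big|(4\pi t)^{n/2}Z_{\Omega,1}(t)-|\Omega|-\frac{\sqrt{\pi t}}2|\partial\Omega|\Big|\le C_{n,\varepsilon}|\partial\Omega|\sqrt t\,\Big[\Big(\frac{\sqrt t}r\Big)^{\frac12-\varepsilon}+\Big(\frac{\sqrt t}r\Big)^{n-1}\Big].$$
This is more precise than \eqref{eq_main} when $\omega=1$ and $\sqrt t/r$ is small enough: the surface term in \eqref{eq_main} is twice the asymptotic one, a doubling which thin domains make unavoidable. On the other hand, \eqref{eq_main} contains no unspecified constant, does not deteriorate as $r\to0$, and holds for all log-concave weights. Its coefficients do not depend on the dimension.

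Theorem \ref{teo_main} gives explicit lower bounds for each eigenvalue. We set
\begin{equation}\label{eq_H}
N(\lambda)=\#\{k\ge0:\mu_k\le\lambda\},\qquad H(\lambda)=\sum_{j=0}^n\kappa_jV_j(\Omega)\Big(\frac{\sqrt\lambda}{2\pi}\Big)^j ,
\end{equation}
and note that the term $j=n$ of $H(\lambda)$ is the leading term in Weyl's law.

\begin{theorem}\label{teo_eig}
Let $\Omega$ and $\omega$ be as in Theorem \ref{teo_main}. For every $\lambda>0$
\begin{equation}\label{eq_count}
N(\lambda)\le3\sqrt{\min\{n+1,\ 6+4\log H(\lambda)\}}\ H(\lambda),
\end{equation}
and for every $k\ge1$
\begin{equation}\label{eq_log}
\mu_k\ge\frac{16\pi}{27}\,\frac{\log^3(k+1)}{V_1(\Omega)^2}.
\end{equation}
As a bound valid in all dimensions, \eqref{eq_log} is optimal for each $k$ up to an absolute factor.
\end{theorem}

For large $k$, the bound on $\mu_k$ given by \eqref{eq_count} differs from Weyl's law by the factor $(3\sqrt{n+1})^{2/n}$, which tends to $1$ as the dimension grows. We do not know whether $N(\lambda)\le H(\lambda)$ always holds. This is true for $n=1$, as one sees by cutting the interval into $\lfloor H(\lambda)\rfloor$ equal parts and applying the weighted form of \eqref{eq_PW} to each of them. For $k=1$ our estimates do not recover the constant in \eqref{eq_PW}.

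Bounds of the above kind with non-optimal constants can be obtained from the heat kernel estimates of Li and Yau \cite{LY}, or from Wang's Harnack inequality \cite{Wa}, by a covering argument. In particular \eqref{eq_log}, with a smaller absolute constant, follows from \cite{Wa} and Sudakov's inequality. Covering does not give the exact constants in \eqref{eq_main}. It does show that $W_t$ has the right size for every convex set and every time.

\begin{theorem}\label{teo_rev}
For every bounded open convex set $\Omega\subset\R^n$ and every $t>0$, the unweighted heat trace satisfies $Z_{\Omega,1}(t)\ge e^{-4n}\,W_t(\Omega)$.
\end{theorem}

As in \cite{FNT}, the heart of the proof of Theorem \ref{teo_main} is a problem in which the constant weight is extremal among log-concave ones. Our extremal problem lives on $\R^n$ rather than on an interval. We write
$$\gamma_t(x)=(4\pi t)^{-n/2}e^{-|x|^2/4t}.$$

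\begin{proposition}\label{pr_points}
Let $\psi\in C^\infty(\R^n)$ be convex with bounded Hessian, and let $P_t$ be the Markov semigroup generated by $\Delta-D\psi\cdot D$. Let $x_1,\dots,x_m\in\R^n$, let $c_1,\dots,c_m\ge0$, and let $f_1,\dots,f_m$ be nonnegative continuous functions on $\R^n$ with $\sum_if_i\le1$. Then for every $t>0$
\begin{equation}\label{eq_points}
\sum_{i=1}^mc_i\,P_tf_i(x_i)\le\int_{\R^n}\max_{1\le i\le m}c_i\,\gamma_t(y-x_i)\,dy .
\end{equation}
\end{proposition}

When $\psi=0$, the right-hand side of \eqref{eq_points} is the supremum of the left-hand side over the $f_i$. The estimate is therefore sharp for every configuration of points.

The case $m=2$ is known. It is an integrated form of the reverse isoperimetric inequality of Bakry and Ledoux \cite{BL}, and it is obtained for discrete iterations by the method of Bok, Su and Altschuler \cite{BSA}. We borrow from \cite{ATW,BSA,FMTT} the idea of steering two trajectories towards each other at the price of a change of measure. We also use Mourtada's theorem \cite{Mo} that contractions do not increase the Wills functional (see \cite{AL} for an entropic analogue). The new step is to steer arbitrarily many trajectories at once without any loss, which is what a trace requires.

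Proposition \ref{pr_points} is proved in Section \ref{sec_points}. Section \ref{sec_main} derives Theorem \ref{teo_main} from it by cutting $\Omega$ into small cells, and Section \ref{sec_cons} contains the proofs of Theorems \ref{teo_eig} and \ref{teo_rev}.

\section{Proof of Proposition \ref{pr_points}}\label{sec_points}

For $c=(c_1,\dots,c_m)\in[0,\infty)^m$ and $x=(x_1,\dots,x_m)\in(\R^n)^m$, let $G_t(c,x)$ denote the right-hand side of \eqref{eq_points}. We need two lemmas, one on contractions and one on their interplay with Gaussian noise.

The first is \cite[Theorem 4.1]{Mo} when the $c_i$ are equal. Since we need arbitrary coefficients, we give a proof, which is a Gaussian interpolation of Slepian type.

\begin{lemma}\label{lem_contr}
If $a,x\in(\R^n)^m$ satisfy $|a_i-a_j|\le|x_i-x_j|$ for all $i,j$, then $G_t(c,a)\le G_t(c,x)$ for all $t>0$ and $c\in[0,\infty)^m$.
\end{lemma}

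\begin{proof}
We may assume that all the $c_i$ are positive. Let $g$ and $g'$ be independent standard Gaussian vectors in $\R^n$. For $r\in[0,1]$ put
$$\zeta_i(r)=\frac{\sqrt r\,x_i\cdot g+\sqrt{1-r}\,a_i\cdot g'}{\sqrt{2t}},\qquad Y_i(r)=c_i\exp\Big(\zeta_i(r)-\frac12\E[\zeta_i(r)^2]\Big).$$
The vector $\sqrt{2t}\,g$ has density $\gamma_t$, and $\gamma_t(y-z)=\gamma_t(y)\exp\big(\frac{z\cdot y}{2t}-\frac{|z|^2}{4t}\big)$. Therefore
\begin{equation}\label{eq_ends}
G_t(c,a)=\E\max_iY_i(0),\qquad G_t(c,x)=\E\max_iY_i(1).
\end{equation}

Fix $q>1$. For $y\in(0,\infty)^m$ let $\Phi(y)=(\sum_iy_i^q)^{1/q}$ and $p_i(y)=y_i^q/\Phi(y)^q$. Then $\sum_ip_i=1$, and
\begin{equation}\label{eq_Phi}
y_i\,\partial_i\Phi=\Phi\,p_i,\qquad y_iy_j\,\partial_{ij}\Phi=(q-1)\,\Phi\,(\delta_{ij}p_i-p_ip_j).
\end{equation}
Set $A_{ij}=\frac d{dr}\E[\zeta_i\zeta_j]=(x_i\cdot x_j-a_i\cdot a_j)/(2t)$. For $0<r<1$, differentiation and Gaussian integration by parts give
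$$\frac d{dr}\E\,\Phi(Y)=\frac12\sum_{i,j}A_{ij}\,\E\big[Y_iY_j\,\partial_{ij}\Phi+\delta_{ij}Y_i\,\partial_i\Phi\big]-\frac12\sum_iA_{ii}\,\E\big[Y_i\,\partial_i\Phi\big],$$
where the last sum comes from the term $\frac12\E[\zeta_i^2]$ in $Y_i$. Both operations are justified because the expressions in \eqref{eq_Phi} are bounded by $q\sum_iy_i$. The first order terms cancel. Using \eqref{eq_Phi} and $\sum_ip_i=1$, we are left with
\begin{align*}
\frac d{dr}\E\,\Phi(Y)&=\frac{q-1}4\sum_{i,j}(A_{ii}+A_{jj}-2A_{ij})\,\E[\Phi\,p_ip_j]\\
&=\frac{q-1}{8t}\sum_{i,j}\big(|x_i-x_j|^2-|a_i-a_j|^2\big)\,\E[\Phi\,p_ip_j]\ge0 .
\end{align*}
Hence $\E\,\Phi(Y(0))\le\E\,\Phi(Y(1))$. Since $\max_iy_i\le\Phi(y)\le m^{1/q}\max_iy_i$, the lemma follows from \eqref{eq_ends} as $q\to\infty$.
\end{proof}

\begin{lemma}\label{lem_iter}
Let $T:\R^n\to\R^n$ be $1$-Lipschitz, let $\delta>0$, and define
$$Qf(x)=\int_{\R^n}f(w)\,\gamma_\delta(w-T(x))\,dw .$$
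Let $f_1,\dots,f_m$ be nonnegative Borel functions with $\sum_if_i\le1$. Then for every integer $\ell\ge1$, every $c\in[0,\infty)^m$ and every $x\in(\R^n)^m$
\begin{equation}\label{eq_iter}
\sum_{i=1}^mc_i\,Q^\ell f_i(x_i)\le G_{\ell\delta}(c,x).
\end{equation}
\end{lemma}

\begin{proof}
We use induction on $\ell$ and write $a_i=T(x_i)$. For $\ell=1$, Lemma \ref{lem_contr} gives
$$\sum_ic_i\,Qf_i(x_i)=\int\sum_if_i(w)\,c_i\gamma_\delta(w-a_i)\,dw\le G_\delta(c,a)\le G_\delta(c,x).$$

Suppose that \eqref{eq_iter} holds for some $\ell$, for all coefficients and all points. Put
$$s=\ell\delta,\qquad\theta=\frac\delta{s+\delta},\qquad\tau=\frac{s\delta}{s+\delta}.$$
In the integral which defines $Q(Q^\ell f_i)(x_i)$ we substitute $w=z+(1-\theta)a_i$. Note that the translation is different for each $i$. We obtain
$$\sum_ic_i\,Q^{\ell+1}f_i(x_i)=\int\sum_ic_i\,\gamma_\delta(z-\theta a_i)\ Q^\ell f_i\big(z+(1-\theta)a_i\big)\,dz .$$
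For each fixed $z$ we apply the induction hypothesis with coefficients $c_i\gamma_\delta(z-\theta a_i)$ and points $z+(1-\theta)a_i$. This yields
\begin{equation}\label{eq_double}
\sum_ic_i\,Q^{\ell+1}f_i(x_i)\le\iint\max_i\Big[c_i\,\gamma_\delta(z-\theta a_i)\,\gamma_s\big(y-z-(1-\theta)a_i\big)\Big]dy\,dz .
\end{equation}

For all $\xi,\eta\in\R^n$ we have
$$\frac{|\xi|^2}\delta+\frac{|\eta|^2}s=\frac{|\xi+\eta|^2}{s+\delta}+\frac{|\xi-\theta(\xi+\eta)|^2}\tau ,$$
and moreover $\delta s=(s+\delta)\tau$. With $\xi=z-\theta a_i$ and $\eta=y-z-(1-\theta)a_i$ this gives
$$\gamma_\delta(z-\theta a_i)\,\gamma_s\big(y-z-(1-\theta)a_i\big)=\gamma_{s+\delta}(y-a_i)\,\gamma_\tau(z-\theta y).$$
The last factor does not depend on $i$, and its integral with respect to $z$ equals $1$. The right-hand side of \eqref{eq_double} is therefore equal to $G_{s+\delta}(c,a)$. By Lemma \ref{lem_contr} this is at most $G_{s+\delta}(c,x)$, which completes the induction.
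\end{proof}

\begin{proof}[Proof of Proposition \ref{pr_points}]
We have $P_tf(x)=\E f(X_t)$, where
$$dX_t=-D\psi(X_t)\,dt+\sqrt2\,d\beta_t,\qquad X_0=x,$$
and $\beta$ is a standard Brownian motion (see \cite[Chapter 1]{BGL}). Let $\delta=t/\ell$ and $T(x)=x-\delta D\psi(x)$. For large $\ell$ the symmetric matrix $DT=I-\delta D^2\psi$ has all its eigenvalues in $[0,1]$, so $T$ is $1$-Lipschitz. The corresponding operator $Q$ is the transition operator of the Euler scheme with step $\delta$ for the above equation.

For equations with Lipschitz coefficients, the Euler approximation of $X_t$ converges to $X_t$ in $L^1$ as the step tends to zero \cite[Theorem 10.2.2]{KP}. Hence $Q^\ell f(x)\to P_tf(x)$ as $\ell\to\infty$ for every bounded continuous $f$. Thus \eqref{eq_points} follows from \eqref{eq_iter}.
\end{proof}

\section{Proof of Theorem \ref{teo_main}}\label{sec_main}

The link between Proposition \ref{pr_points} and the intrinsic volumes is Hadwiger's formula \cite{H}
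\begin{equation}\label{eq_hadwiger}
W_t(\Omega)=\int_{\R^n}\sup_{x\in\Omega}\gamma_t(y-x)\,dy .
\end{equation}
To check it, observe that by the layer cake formula the right-hand side equals
$$(4\pi t)^{-n/2}\int_0^\infty|\Omega+B_r|\,\frac r{2t}\,e^{-r^2/4t}\,dr .$$
It then suffices to insert \eqref{eq_steiner} and use $\int_0^\infty\kappa_jr^j\frac r{2t}e^{-r^2/4t}dr=(4\pi t)^{j/2}$.

Let $\psi$ and $P_t$ be as in Proposition \ref{pr_points}, and assume that the measure $\nu=e^{-\psi}dx$ is finite. We denote by $\langle\cdot,\cdot\rangle_\nu$ and $\|\cdot\|_\nu$ the scalar product and the norm of $L^2(\nu)$. On this space $P_t=e^{-tL}$, where $L$ is the nonnegative self-adjoint operator associated with the closure of the form $\int|Du|^2d\nu$ on $C_c^\infty(\R^n)$ (see \cite[Chapters 1 and 3]{BGL}). In particular $P_t$ is a nonnegative definite contraction. By the spectral theorem and Jensen's inequality,
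\begin{equation}\label{eq_jensen}
\langle P_tu,u\rangle_\nu\ge\|u\|_\nu^2\,\exp\Big(-\frac t{\|u\|_\nu^2}\int_{\R^n}|Du|^2d\nu\Big)
\end{equation}
for every nonzero Lipschitz function $u$ with compact support.

\begin{lemma}\label{lem_cells}
Let $\psi$ and $\nu$ be as above and let $\Omega$ be a bounded open convex set. If $v_0,\dots,v_k$ are orthonormal in $L^2(\nu)$ and vanish outside $\Omega$, then
$$\sum_{i=0}^k\langle P_tv_i,v_i\rangle_\nu\le W_t(\Omega).$$
\end{lemma}

\begin{proof}
Given $\varepsilon>0$, let $\Omega_1,\dots,\Omega_m$ be the nonempty intersections of $\Omega$ with the open cubes of a grid of side $\varepsilon$. They are disjoint open sets which cover $\Omega$ up to a null set. Let $\chi_l$ be the characteristic function of $\Omega_l$. The functions $e_l=\nu(\Omega_l)^{-1/2}\chi_l$ are orthonormal, and we call $\Pi_\varepsilon$ the orthogonal projection onto their span.

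The number $\langle P_te_l,e_l\rangle_\nu$ is the mean value of $P_t\chi_l$ over $\Omega_l$ with respect to $\nu$. Hence it is at most $P_t\chi_l(x_l)$ for some $x_l\in\Omega_l$. Each $\chi_l$ is an increasing limit of nonnegative continuous functions, so \eqref{eq_points} holds with $f_l=\chi_l$. Taking $c_l=1$ and using \eqref{eq_hadwiger}, we get
$$\operatorname{Tr}(\Pi_\varepsilon P_t\Pi_\varepsilon)\le\sum_{l=1}^mP_t\chi_l(x_l)\le\int_{\R^n}\max_l\gamma_t(y-x_l)\,dy\le W_t(\Omega).$$
Since $\Pi_\varepsilon P_t\Pi_\varepsilon$ is nonnegative definite and the $v_i$ are orthonormal, it follows that
$$\sum_{i=0}^k\langle P_t\Pi_\varepsilon v_i,\Pi_\varepsilon v_i\rangle_\nu\le W_t(\Omega).$$
Finally, $\Pi_\varepsilon v\to v$ in $L^2(\nu)$ as $\varepsilon\to0$ whenever $v$ vanishes outside $\Omega$. This is clear for $v\in C_c(\Omega)$ and follows by density in general. Letting $\varepsilon\to0$ proves the lemma.
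\end{proof}

\begin{proof}[Proof of Theorem \ref{teo_main}]
We first approximate the domain and the weight together by smooth weights on $\R^n$. The function $\varphi=-\log\omega$ is convex on $\Omega$. It is bounded from below, because it has an affine minorant and $\Omega$ is bounded. For every integer $h\ge1$ the function
$$\varphi_h(x)=\inf_{y\in\Omega}\big(\varphi(y)+h|x-y|\big),\qquad x\in\R^n,$$
is convex and $h$-Lipschitz, and $\varphi_h\ge\inf\varphi+h\operatorname{dist}(\cdot,\Omega)$. If $x\in\Omega$, then $\varphi_h(x)=\varphi(x)$ as soon as $h$ exceeds the length of a subgradient of $\varphi$ at $x$.

Let $\psi_h$ be the convolution of $\varphi_h$ with a standard mollifier supported in the ball of radius $h^{-2}$. Then $\psi_h$ is smooth and convex, it has bounded Hessian, and $|\psi_h-\varphi_h|\le1/h$. The weights $\omega_h=e^{-\psi_h}$ converge pointwise to $\omega$ in $\Omega$ and to $0$ outside $\overline\Omega$. They are bounded by a fixed multiple of $e^{-\operatorname{dist}(\cdot,\Omega)}$. By dominated convergence,
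\begin{equation}\label{eq_L1}
\int_\Omega|\omega_h-\omega|+\int_{\R^n\setminus\Omega}\omega_h\longrightarrow0\qquad\text{as }h\to\infty.
\end{equation}
We write $\nu_h=\omega_h\,dx$, and $P^h_t$ for the semigroup associated with $\psi_h$.

Next we claim that, if $u_0,\dots,u_k$ are Lipschitz and orthonormal in $L^2(\Omega,\omega\,dx)$, then
\begin{equation}\label{eq_ortho}
\sum_{i=0}^k\exp\Big(-t\int_\Omega|Du_i|^2\,\omega\Big)\le W_t(\Omega).
\end{equation}
Extend the $u_i$ to compactly supported Lipschitz functions on $\R^n$. By \eqref{eq_L1} the matrix $\big(\int_\Omega u_iu_j\,\omega_h\big)_{i,j}$ tends to the identity. For large $h$ let $(b^h_{ij})$ be its inverse square root, which also tends to the identity. Put $u_{i,h}=\sum_jb^h_{ij}u_j$, and let $v_{i,h}$ be equal to $u_{i,h}$ in $\Omega$ and to $0$ elsewhere. Then $v_{0,h},\dots,v_{k,h}$ are orthonormal in $L^2(\nu_h)$.

Since $u_{i,h}\to u_i$ in $W^{1,\infty}(\R^n)$, \eqref{eq_L1} gives
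$$\|u_{i,h}-v_{i,h}\|_{\nu_h}\to0,\qquad\|u_{i,h}\|_{\nu_h}\to1,\qquad\int_{\R^n}|Du_{i,h}|^2\,\omega_h\to\int_\Omega|Du_i|^2\,\omega .$$
As $P^h_t$ is a contraction of $L^2(\nu_h)$, Lemma \ref{lem_cells} implies
$$\limsup_{h\to\infty}\sum_{i=0}^k\langle P^h_tu_{i,h},u_{i,h}\rangle_{\nu_h}=\limsup_{h\to\infty}\sum_{i=0}^k\langle P^h_tv_{i,h},v_{i,h}\rangle_{\nu_h}\le W_t(\Omega).$$
Bounding each term on the left from below by \eqref{eq_jensen}, we obtain \eqref{eq_ortho}.

Now fix $k$ and $\varepsilon>0$. By \eqref{eq_minmax}, for each $i\le k$ there is a space $E_i$ of Lipschitz functions, of dimension $i+1$, on which the Rayleigh quotient is at most $\mu_i+\varepsilon$. The finite-dimensional space $E=E_0+\dots+E_k$ has an orthonormal basis $u_0,u_1,\dots$ which diagonalizes the form $\int_\Omega|Du|^2\omega$. We order this basis by increasing energy. The min-max principle in $E$ gives $\int_\Omega|Du_i|^2\omega\le\mu_i+\varepsilon$ for $i\le k$. By \eqref{eq_ortho},
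$$\sum_{i=0}^ke^{-t(\mu_i+\varepsilon)}\le W_t(\Omega),$$
and \eqref{eq_main} follows by letting $\varepsilon\to0$ and then $k\to\infty$.

It remains to prove that the coefficients are optimal. Fix $j\in\{0,\dots,n\}$ and let $\Omega=(0,R)^j\times(0,\varepsilon)^{n-j}$. By separation of variables,
$$Z_{\Omega,1}(t)\ge\Big(\sum_{k=0}^\infty e^{-t\pi^2k^2/R^2}\Big)^j\ge\Big(\int_0^\infty e^{-t\pi^2x^2/R^2}dx\Big)^j=\frac{R^j}{(4\pi t)^{j/2}}.$$
The intrinsic volumes of a box are the elementary symmetric functions of its side lengths. As $\varepsilon\to0$, the assumed inequality therefore gives
$$\frac{R^j}{(4\pi t)^{j/2}}\le\sum_{i=0}^ja_i\binom ji R^i .$$
Dividing by $R^j$ and letting $R\to\infty$, we find $a_j\ge(4\pi t)^{-j/2}$.
\end{proof}

\section{Proof of Theorems \ref{teo_eig} and \ref{teo_rev}}\label{sec_cons}

We shall use the following consequence of the Alexandrov--Fenchel inequalities, due to Chevet \cite{Ch} and McMullen \cite{Mc}:
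\begin{equation}\label{eq_AF}
j\,V_j(\Omega)^2\ge(j+1)\,V_{j-1}(\Omega)\,V_{j+1}(\Omega),\qquad1\le j\le n-1.
\end{equation}
It says that the ratios $(j+1)V_{j+1}/V_j$ are nonincreasing. In particular $V_j\le V_1^j/j!$, and so
\begin{equation}\label{eq_exp}
W_t(\Omega)\le\exp\Big(\frac{V_1(\Omega)}{\sqrt{4\pi t}}\Big).
\end{equation}

The next lemma selects the time at which \eqref{eq_main} is to be applied.

\begin{lemma}\label{lem_time}
Let $\Omega\subset\R^n$ be a bounded open convex set, let $\lambda>0$, and let $H(\lambda)$ be given by \eqref{eq_H}. Then there exists $s\in(0,n/2]$ such that
\begin{equation}\label{eq_time}
e^s\,W_{s/\lambda}(\Omega)\le\sqrt{e\pi(2s+1)}\ H(\lambda).
\end{equation}
\end{lemma}

\begin{proof}
Put $b_j=V_j(\Omega)\big(\frac\lambda{4\pi}\big)^{j/2}>0$. Then
$$H(\lambda)=\sum_{j=0}^n\frac{b_j}{\Gamma(1+j/2)},\qquad F(s):=W_{s/\lambda}(\Omega)=\sum_{j=0}^nb_js^{-j/2}.$$
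Let $J$ be a random variable which takes the value $j\in\{0,\dots,n\}$ with probability $p_j=b_js^{-j/2}/F(s)$. Its mean is continuous in $s$, is at most $n$, and tends to $n$ as $s\to0$. We can therefore fix $s\in(0,n/2]$ with $\E J=2s$.

Let $r_j=(j+1)p_{j+1}/p_j$ for $j<n$, and $r_n=0$. By \eqref{eq_AF} this sequence is nonincreasing, so Chebyshev's sum inequality gives
$$\E[J(J-1)]=\E[Jr_J]\le\E J\ \E r_J=(\E J)^2 .$$
Hence $X=J/2$ satisfies $\E X=s$ and $\E X^2\le s^2+s/2$. Since $\log y\le y-1$, and with the convention $0\log0=0$, we deduce that
\begin{equation}\label{eq_ent}
\E\Big[X\log\frac Xs\Big]\le\frac{\E X^2}s-s\le\frac12 .
\end{equation}

We also have
\begin{equation}\label{eq_stirling}
\log\Gamma(1+x)\le x\log x-x+\frac12\log\big(\pi(2x+1)\big),\qquad x=0,\tfrac12,1,\tfrac32,\dots
\end{equation}
This is evident for $x=0$. For $x\ge1/2$ it follows from Stirling's bound $\Gamma(1+x)\le\sqrt{2\pi x}\,(x/e)^xe^{1/(12x)}$ and from $e^{1/(6x)}\le1+1/(2x)$.

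By Jensen's inequality, \eqref{eq_stirling} and \eqref{eq_ent},
\begin{align*}
\log\frac{H(\lambda)}{F(s)}&=\log\E\Big[\frac{s^X}{\Gamma(1+X)}\Big]\ge\E\big[X\log s-\log\Gamma(1+X)\big]\\
&\ge s-\E\Big[X\log\frac Xs\Big]-\frac12\E\log\big(\pi(2X+1)\big)\\
&\ge s-\frac12-\frac12\log\big(\pi(2s+1)\big),
\end{align*}
which is \eqref{eq_time}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{teo_eig}]
Let $s$ be given by Lemma \ref{lem_time}. Since $e\pi<9$, Theorem \ref{teo_main} yields
$$N(\lambda)\le e^sZ_{\Omega,\omega}(s/\lambda)\le3\sqrt{2s+1}\ H(\lambda).$$
We know that $2s+1\le n+1$. On the other hand, inserting $W_{s/\lambda}\ge1$ and $2s+1\le2e^{s-1/2}$ in \eqref{eq_time} gives $e^s\le2\pi\sqrt e\,H(\lambda)^2$. Hence $2s+1\le6+4\log H(\lambda)$, and \eqref{eq_count} is proved.

Since $(k+1)e^{-t\mu_k}\le Z_{\Omega,\omega}(t)$, from \eqref{eq_main} and \eqref{eq_exp} we get
$$\log(k+1)\le\inf_{t>0}\Big(t\mu_k+\frac{V_1(\Omega)}{\sqrt{4\pi t}}\Big)=3\Big(\frac{\mu_kV_1(\Omega)^2}{16\pi}\Big)^{1/3},$$
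which is \eqref{eq_log}.

Finally, given $k\ge1$, take $n=\lceil\log_2(k+1)\rceil$, $\Omega=(0,1)^n$ and $\omega=1$. The $2^n$ functions $\prod_{i\in I}\cos(\pi x_i)$, $I\subset\{1,\dots,n\}$, are orthogonal eigenfunctions with eigenvalues at most $n\pi^2$. Since $2^n\ge k+1$ and $V_1(\Omega)=n$, we have
$$\mu_kV_1(\Omega)^2\le\pi^2n^3\le8\pi^2\log_2^3(k+1).$$
Thus \eqref{eq_log} is optimal up to an absolute factor.
\end{proof}

\begin{proof}[Proof of Theorem \ref{teo_rev}]
Let $\rho=\sqrt{(n+1)t}$, and let $x_1,\dots,x_m$ be a maximal family of points of $\Omega$ with mutual distances at least $2\rho$. The functions $u_l=(\rho-|x-x_l|)_+$ are positive on pairwise disjoint balls, on which $|Du_l|=1$ almost everywhere.

By convexity, each ray issuing from $x_l$ meets $\Omega\cap B_\rho(x_l)$ in a segment $\{0\le r<R\}$ with $R\le\rho$. The function $(\rho-r)^2$ is decreasing on $(0,\rho)$. Its mean value with respect to $r^{n-1}dr$ on $(0,R)$ is therefore at least its mean value on $(0,\rho)$, which is $\frac{2\rho^2}{(n+1)(n+2)}$. Integrating over the directions, we find
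$$\int_\Omega|Du_l|^2\le\frac{n+2}{2t}\int_\Omega u_l^2 .$$
The same bound holds on the span of the $u_l$. Hence $t\mu_{m-1}(\Omega,1)\le(n+2)/2\le2n$, and
$$Z_{\Omega,1}(t)\ge m\,e^{-2n}.$$

By maximality, the balls $B_{2\rho}(x_l)$ cover $\Omega$. Moreover $V_1(B_1)=n\kappa_n/\kappa_{n-1}=\sqrt{2\pi}\,\E|g|\le\sqrt{2\pi n}$, where $g$ is a standard Gaussian vector in $\R^n$. From \eqref{eq_hadwiger} and \eqref{eq_exp} we conclude that
$$W_t(\Omega)\le m\,W_t(B_{2\rho})\le m\,e^{\sqrt{2n(n+1)}}\le m\,e^{2n}\le e^{4n}Z_{\Omega,1}(t).$$
\end{proof}

\end{document}
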